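\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[left=1in,right=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bR{\mathbb R}
\def\bA{\mathbb A}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bK{{\bf K}}
\def\bx{{\bf x}}
\def\bt{{\bf t}}
\def\vc{\boldsymbol c}
\def\ve{\boldsymbol e}
\def\vy{\boldsymbol y}
\def\cB{{\cal B}}
\def\cH{{\cal H}}
\def\cT{{\cal T}}
\def\dist{\operatorname{dist}}
\def\tr{\operatorname{tr}}

\begin{document}

\title{\bf Relaxed Representer Theorems at Random Points in Vector-valued Reproducing Kernel Banach Spaces with the $\ell^1$ Norm}
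\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning in a reproducing kernel Banach space with the $\ell^1$ norm is usually carried out with kernel functions centered at the $m$ sampling points only. We ask when this restriction costs just a constant factor in the penalty, for independent random points, Lipschitz losses and a regularization parameter $m^{-s}$. For every bounded measurable multi-task kernel and every sampling distribution, we characterize the supremum of the feasible exponents $s$ by a deterministic smoothing condition that involves no kernel matrix. For continuous invariant kernels on compact homogeneous spaces, random centers attain the same exponent as optimal centers. The exponent of a tensor product of nonzero continuous kernels is the smallest exponent of its factors, so it does not deteriorate with the dimension. We apply this to positive definite translation invariant kernels on a cube with a monotone spectrum of power-logarithmic decay. With Gaussian noise and a sampling density bounded above and below, $\ell^1$-regularized least squares on the sampling points is minimax optimal on balls of the space up to a logarithmic factor. For the multivariate exponential kernel its squared error is $m^{-4/5}$ up to logarithms in every fixed dimension, while no linear estimator does better than $m^{-3/4}$.
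\end{abstract}

\section{Introduction}

Reproducing kernel Banach spaces (RKBSs) with the $\ell^1$ norm were introduced by Song, Zhang and Hickernell \cite{SZH} as a setting for sparse kernel learning. Lin, Song and Zhang \cite{LSZ} extended them to multi-task learning. A matrix-valued kernel $\bK$ generates a space $\cB_\bK$ of expansions with arbitrary centers, whereas the learning algorithm uses only the sampling points $\bx=(x_1,\dots,x_m)$ as centers. The purpose of this paper is to determine, for random sampling points, when the algorithm is nevertheless as good as learning in the whole space.

The link between the two problems in \cite{LSZ} is the {\it relaxed representer theorem}
\begin{equation}\label{eq:relaxed}
\inf_{\vc\in\bR^{md}}\Big\{L\Big(\sum_{j=1}^m\bK(x_j,\cdot)\vc_j\Big)+\lambda\|\vc\|_1\Big\}
\le\inf_{f\in\cB_\bK}\big\{L(f)+\lambda\beta\|f\|_{\cB_\bK}\big\},
\end{equation}
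where $d$ is the number of tasks and $L$ is a loss. It holds for all empirical losses and all $\lambda$ when $\beta$ is the Lebesgue constant of kernel interpolation at $\bx$. This constant equals one for the exponential, Brownian bridge and Brownian motion kernels, all of which are univariate \cite{LSZ,SZH}. At quasi-uniform points it is bounded for certain Sobolev kernels on closed manifolds \cite{HNW}, and it is $O(\sqrt m)$ for kernels whose Fourier transform has isotropic power decay \cite{DMS}. These results do not apply to random points. Nor do they cover the kernel $e^{-\|x-x'\|_1/r}$ on $\bR^n$, $n\ge2$, used in the experiments of \cite{LSZ}, since its Fourier transform is a multiple of $\prod_i(1+r^2\xi_i^2)^{-1}$. The recent extension of the theory to $\ell^p$ norms \cite{WSZ} also rests on Lebesgue constants of interpolation.

There are other ways of moving centers to the sample. The error analyses in \cite{SFZ,XZ} replace a center by nearby sampling points. The resulting errors are powers of the fill distance, which is at least of order $m^{-1/n}$. For indicator kernels, a Monte Carlo argument avoids this loss if the coefficient measure of the target has a bounded density \cite{Munch}, an assumption that excludes finite expansions. For products of hinge functions, Ki, Fang and Guntuboyina \cite{KFG} obtain the learning rate $m^{-4/5}$ up to logarithms, using product grids with $m^{2n/5}$ or more centers when all interactions are present. Closest to our question is the discretization of the uniform norm on finite-dimensional spaces \cite{KT}. In particular, Dai and Prymak \cite{DP} treat hyperbolic cross trigonometric polynomials, including at independent random points. For periodic kernels of mixed smoothness such inequalities are dual to the approximation property studied here, and we claim no priority for that special case. Related results on recovery from random points are in \cite{Dung}.

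We shall fix $\lambda$ and require (\ref{eq:relaxed}) for Lipschitz losses. The best factor is then a {\it regularized Lebesgue constant} $\beta_\lambda(\bx)$. We compare it with a deterministic {\it smoothing constant} $\gamma_\lambda(M)$, in which the sum over the sample is replaced by an integral against a weight $w$ with $\|w\|_2^2\le M$. Our main result, Theorem \ref{thm:main}, states that for every $\Lambda\ge1$ and every integer $k\ge1$,
\begin{equation}\label{eq:intro}
\gamma_\lambda(M)<\Lambda\quad\Longrightarrow\quad\beta_\lambda(\bx)\le3(2\Lambda)^{k+2}\ \mbox{ with high probability},
\end{equation}
once $m$ exceeds $M^{1+1/k}$ by logarithmic factors. Conversely, a bound on $\beta_\lambda(\bx)$ gives the same bound on $\gamma_\lambda(M)$ with $M$ proportional to $m$. The kernel only has to be bounded and measurable, and the input space needs no geometry. An example shows that oversampling by a power is necessary, and that the exponent of $\Lambda$ must grow linearly in $k$.

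The smoothing constant can be estimated where Lebesgue constants cannot. The exact representer theorem fails for the product of two exponential kernels \cite{LSZ}. In contrast, we prove that the relaxed theorem with a bounded factor passes to tensor products of continuous kernels with no loss in the critical exponent of $\lambda$. For products of the three univariate kernels above and a sampling density bounded below, it holds for Lipschitz empirical losses and $\lambda\ge m^{-1+\epsilon}$ in every dimension. We then obtain learning rates, optimal up to a logarithm, for a class that contains the multivariate exponential, Mat\'ern and Wendland kernels and their tensor products. They improve by a power of $m$ on every linear estimator, including regularization networks in vector-valued reproducing kernel Hilbert spaces (RKHSs). Our constants depend on the input dimension, and we make no claim about the unregularized Lebesgue constant.

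Several ideas are borrowed. Correcting a residual with fresh batches of samples goes back to sequential Monte Carlo \cite{Halton} and the golfing scheme \cite{Gross}. Here the residual is smoothed after every batch, and its $L^1$ and $L^2$ norms are followed separately. For tensor products we use Smolyak's formula \cite{Smolyak} with a bounded number of widely spaced levels. The treatment of the noise follows \cite{WSST}, and the gap between linear and nonlinear estimators is classical in one variable \cite{DJ,MG}.

The paper is organized as follows. Section \ref{sec:def} defines the two constants, and Section \ref{sec:rep} compares them. Section \ref{sec:ex} treats tensor products and translation invariant kernels, and gives a negative example. Learning rates are proved in Section \ref{sec:rates}.

\section{Regularized Lebesgue Constants}\label{sec:def}

We first fix the setting. Write $\bN_m:=\{1,\dots,m\}$. Let $(X,\rho)$ be a probability space and let $\bK:X\times Y\to\bR^{d\times d}$ be bounded. The first variable is the center, and $Y=X$ unless stated otherwise. The space $\cB_\bK$ consists of the functions
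$$
f=\sum_{t\in X}\bK(t,\cdot)\vc_t,\qquad \vc_t\in\bR^d,\quad\sum_{t\in X}\|\vc_t\|_1<\infty,
$$
and $\|f\|_{\cB_\bK}$ is the infimum of $\sum_t\|\vc_t\|_1$ over all representations of $f$. For the admissible kernels of \cite{LSZ} the representation is unique, and this is the space constructed there. For $\bx\in X^m$ and $\vc\in\bR^{md}$ we put $\bK^\bx\vc:=\sum_{j=1}^m\bK(x_j,\cdot)\vc_j$.

It is convenient to combine a center and a task in one variable. Let $Z:=X\times\bN_d$, let $\pi$ be the product of $\rho$ and the uniform distribution on $\bN_d$, and set
$$
\Phi(z):=\bK(t,\cdot)\ve_i,\qquad z=(t,i)\in Z,
$$
where $\ve_i$ is the $i$-th unit vector. Errors are measured in a separable Banach space $E$ of functions, or classes of functions, on $Y$. We assume throughout that
$$
\|f\|_E\le\kappa\|f\|_{\cB_\bK}\mbox{ for all }f\in\cB_\bK,\quad\mbox{and}\quad\Phi:Z\to E\mbox{ is Borel measurable}.
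$$
For a continuous kernel on a compact metric space this holds with $E=C(X;\bR^d)$ or $E=L^p(\rho;\bR^d)$, $1\le p<\infty$. Values in $\bR^d$ are always measured in the Euclidean norm.

\begin{definition}[Regularized Lebesgue Constant]
For $\lambda>0$, $\bx\in X^m$ and $f\in E$, let
$$
[f]_\bx:=\min_{\vc\in\bR^{md}}\big\{\|\vc\|_1+\lambda^{-1}\|f-\bK^\bx\vc\|_E\big\},\qquad
\beta_\lambda(\bx):=\sup_{z\in Z}\,[\Phi(z)]_\bx.
$$
\end{definition}

The function $[\cdot]_\bx$ is a seminorm with $[f]_\bx\le\|f\|_E/\lambda$ and $[\Phi(x_j,i)]_\bx\le1$. It can only decrease when points are added or $\lambda$ is increased. The minimum is an infimum over rational vectors, and by separability the supremum may be taken over a fixed countable set. Both quantities are therefore measurable.

\begin{proposition}\label{prop:equiv}
The number $\beta_\lambda(\bx)$ is the least $\beta\ge0$ such that (\ref{eq:relaxed}) holds for every $L:E\to\bR_+$ with $|L(f)-L(g)|\le\|f-g\|_E$.
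\end{proposition}
\begin{proof}
The triangle inequality gives $[f]_\bx\le\beta_\lambda(\bx)\|f\|_{\cB_\bK}$. If $\vc$ attains the minimum in $[f]_\bx$, then $L(\bK^\bx\vc)+\lambda\|\vc\|_1\le L(f)+\lambda[f]_\bx$. Hence (\ref{eq:relaxed}) holds with $\beta=\beta_\lambda(\bx)$. Conversely, for $L:=\|\cdot-\Phi(z)\|_E$ the left side of (\ref{eq:relaxed}) is $\lambda[\Phi(z)]_\bx$ and the right side is at most $\lambda\beta$.
\end{proof}

With $E=C(X;\bR^d)$ the proposition covers, for all outputs at once, the root mean square error and every empirical average of a $1$-Lipschitz loss. The square loss is treated in Section \ref{sec:rates}.

We next define the deterministic counterpart of $\beta_\lambda$. For a real function $w$ on $Z$, let $\|w\|_p$ be its norm in $L^p(\pi)$, and let $\Phi w:=\int_Z\Phi(z)w(z)\,d\pi(z)$, a Bochner integral in $E$.

\begin{definition}[Smoothing Constant]
For $\lambda,M>0$, let
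$$
\gamma_\lambda(M):=\sup_{z\in Z}\ \inf\big\{\|w\|_1+\lambda^{-1}\|\Phi(z)-\Phi w\|_E:\ \|w\|_2^2\le M\big\}.
$$
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:mono}
\gamma_\lambda(M)\le\kappa/\lambda,\qquad\gamma_{\lambda'}(M')\le\max\{1,\lambda/\lambda'\}\,\gamma_\lambda(M)\quad\mbox{for }M'\ge M.
\end{equation}
The following number records how small $\lambda$ may be taken in (\ref{eq:relaxed}) with a factor independent of $m$.

\begin{definition}[Representer Exponent]
Let $x_1,\dots,x_m$ be independent with law $\rho$. The representer exponent $s(\bK)\in[0,\infty]$ is the supremum of all $s\ge0$ for which there is a constant $B$ with $\bP\{\beta_{m^{-s}}(\bx)\le B\}\to1$ as $m\to\infty$. We write $s_p(\bK)$ when $E=L^p(\rho;\bR^d)$, and $s_\infty(\bK)$ when $E=C(X;\bR^d)$.
\end{definition}

Below, $c$ and $C$ denote positive constants independent of $m$, $M$ and $N$.

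\section{Representer Theorems at Random Points}\label{sec:rep}

We shall show that each of the two constants controls the other, and then compare random centers with optimal ones.

\subsection{A Characterization}

One direction follows by averaging and does not need independence.

\begin{lemma}\label{lem:nec}
Let $x_1,\dots,x_m$ be random points, possibly dependent, each with law $\rho$. If $\bP\{\beta_\lambda(\bx)<B\}\ge1/2$, then $\gamma_\lambda(2dB^2m)\le B$.
\end{lemma}
\begin{proof}
Fix $z\in Z$. On the event $\Omega:=\{\beta_\lambda(\bx)<B\}$, let $\vc=(c_{ji})$ be the first vector, in a fixed enumeration of the rational vectors, with $\|\vc\|_1+\lambda^{-1}\|\Phi(z)-\bK^\bx\vc\|_E<B$. Define a signed measure on $Z$ by
$$
\nu:=\bE\Big(\sum_{j,i}c_{ji}\,\delta_{(x_j,i)}\,\Big|\,\Omega\Big).
$$
For measurable $S\subseteq X$ we have $|\nu(S\times\{i\})|\le2Bm\rho(S)=2dBm\,\pi(S\times\{i\})$. Thus $\nu$ has a density $w$ with $|w|\le2dBm$. Jensen's inequality gives $\|w\|_1+\lambda^{-1}\|\Phi(z)-\Phi w\|_E\le B$. Finally, $\|w\|_2^2\le\|w\|_\infty\|w\|_1\le2dB^2m$.
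\end{proof}

For the other direction, a single Monte Carlo approximation of $\Phi w$ is not enough, as its error may be much larger than $\lambda$. We smooth that error and sample again. The $L^1$ norm of the residual may grow by a constant factor in each round, but its $L^2$ norm shrinks by a power of $M$. The growth therefore stops after a bounded number of rounds.

\begin{lemma}\label{lem:one}
Let $M,\Lambda\ge1$ and $\gamma_\lambda(M)<\Lambda$. For $k\in\bN$ set
\begin{equation}\label{eq:Q}
Q:=2+\kappa\sqrt M/\lambda,\qquad m_0:=\lceil4M^{1+1/k}\rceil,\qquad J:=\lceil\log_2Q\rceil.
\end{equation}
If $\bx$ consists of $Jm_0$ independent points with law $\rho$, then $\bE\,[\Phi(z)]_\bx\le2(2\Lambda)^{k+1}$ for every $z\in Z$.
\end{lemma}
\begin{proof}
Choose weights $w_y$, $y\in Z$, such that the errors $\Psi(y):=\Phi(y)-\Phi w_y$ satisfy
\begin{equation}\label{eq:weights}
\|w_y\|_1+\lambda^{-1}\|\Psi(y)\|_E\le\Lambda,\qquad\|w_y\|_2^2\le M.
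\end{equation}
We may take $y\mapsto w_y$ measurable with countably many values. Indeed, $\gamma_\lambda(M)<\Lambda$ is strict, and $Z$ splits into countably many measurable sets on which $\Phi$ has arbitrarily small oscillation.

Attach independent uniform labels $i_l\in\bN_d$ to the sampling points. The points $z_l:=(x_l,i_l)$ are then independent with law $\pi$. Split the indices into batches $I_0,\dots,I_{J-1}$ of size $m_0$. Starting from $h_0:=w_z$, define
$$
\nu_j:=h_j\,d\pi-\frac1{m_0}\sum_{l\in I_j}h_j(z_l)\,\delta_{z_l},\qquad h_{j+1}:=\int_Zw_y\,d\nu_j(y)\in L^2(\pi).
$$
The function $h_j$ is independent of the batch $I_j$, so its values on that batch are defined almost surely. Integrating $\Phi(y)=\Psi(y)+\Phi w_y$ against $\nu_j$ gives
\begin{equation}\label{eq:step}
\Phi h_j=\frac1{m_0}\sum_{l\in I_j}h_j(z_l)\Phi(z_l)+\int_Z\Psi\,d\nu_j+\Phi h_{j+1}.
\end{equation}

Let $a_j:=\bE\|h_j\|_1$. By independence, $m_0^{-1}\sum_{l\in I_j}|h_j(z_l)|$ has mean $a_j$, and so $\bE|\nu_j|(Z)\le2a_j$. The seminorms $[\cdot]_\bx$ of the first two terms on the right of (\ref{eq:step}) thus have means at most $a_j$ and $2\Lambda a_j$. Since $\Phi(z)=\Psi(z)+\Phi h_0$, iteration of (\ref{eq:step}) yields
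\begin{equation}\label{eq:total}
\bE\,[\Phi(z)]_\bx\le\Lambda+(1+2\Lambda)\sum_{j<J}a_j+\frac\kappa\lambda\,a_J.
\end{equation}

We bound $a_j$ in two ways. First, $\|h_{j+1}\|_1\le\Lambda|\nu_j|(Z)$, whence
\begin{equation}\label{eq:l1}
a_j\le\Lambda(2\Lambda)^j.
\end{equation}
Second, given $h_j$, the function $-h_{j+1}$ is the centered average of the $m_0$ independent vectors $h_j(z_l)w_{z_l}$ in the Hilbert space $L^2(\pi)$. Therefore
$$
\bE\big(\|h_{j+1}\|_2^2\,\big|\,h_j\big)\le\frac1{m_0}\int_Zh_j(y)^2\|w_y\|_2^2\,d\pi(y)\le\frac{M^{-1/k}}4\|h_j\|_2^2.
$$
As $\pi$ is a probability measure, it follows that
\begin{equation}\label{eq:l2}
a_j\le\big(\bE\|h_j\|_2^2\big)^{1/2}\le2^{-j}M^{(1-j/k)/2}.
\end{equation}
Using (\ref{eq:l1}) for $j<k$ and (\ref{eq:l2}) for $j\ge k$, we get
$$
\sum_{j<J}a_j\le\Lambda\frac{(2\Lambda)^k-1}{2\Lambda-1}+2^{1-k}\le(2\Lambda)^k.
$$
Also $\kappa a_J/\lambda\le2^{-J}Q\le1$. The right side of (\ref{eq:total}) is hence at most $2\Lambda+3\Lambda(2\Lambda)^k\le2(2\Lambda)^{k+1}$.
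\end{proof}

It remains to pass from one center to all centers. One more smoothing does this without any assumption on covering numbers.

\begin{theorem}\label{thm:main}
Let $M,\Lambda\ge1$ and $\gamma_\lambda(M)<\Lambda$. Let $k\in\bN$, $0<\delta<1$, and let $Q$ be as in (\ref{eq:Q}). If $x_1,\dots,x_m$ are independent with law $\rho$ and
$$
m\ge30\,M^{1+1/k}\log_2Q\,\log_2(Q/\delta),
$$
then $\beta_\lambda(\bx)\le3(2\Lambda)^{k+2}$ with probability at least $1-\delta$. On this event the relaxed representer theorem (\ref{eq:relaxed}) holds with $\beta=3(2\Lambda)^{k+2}$ for every $1$-Lipschitz loss on $E$.
\end{theorem}
\begin{proof}
Put $\Theta:=4(2\Lambda)^{k+1}$ and $J':=\lceil\log_2(Q^2/\delta)\rceil$. We have $m_0\le5M^{1+1/k}$, $J\le2\log_2Q$ and $J'\le3\log_2(Q/\delta)$. The sample thus contains $J'$ disjoint blocks of $Jm_0$ points. Consider the random set
$$
F:=\{y\in Z:\ [\Phi(y)]_\bx>\Theta\}.
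$$
If $y\in F$, the same inequality holds with $\bx$ replaced by each block. By Lemma \ref{lem:one}, Markov's inequality and independence, $\bP\{y\in F\}\le2^{-J'}$. Fubini's theorem gives $\bE\pi(F)\le\delta Q^{-2}$. Hence $\pi(F)\le Q^{-2}$ with probability at least $1-\delta$.

On this event let $z\in Z$ be arbitrary, and take $w_z$ from (\ref{eq:weights}). We bound $[\Phi(y)]_\bx$ by $\Theta$ outside $F$ and by $\kappa/\lambda$ on $F$. By the Cauchy--Schwarz inequality,
\begin{align*}
[\Phi(z)]_\bx&\le\lambda^{-1}\|\Psi(z)\|_E+\int_Z[\Phi(y)]_\bx\,|w_z(y)|\,d\pi(y)\\
&\le\lambda^{-1}\|\Psi(z)\|_E+\Theta\|w_z\|_1+\frac\kappa\lambda\sqrt{M\pi(F)}\ \le\ \Theta\Lambda+1\ \le\ 3(2\Lambda)^{k+2}.
\end{align*}
The last assertion follows from Proposition \ref{prop:equiv}.
\end{proof}

\begin{corollary}\label{cor:exp}
For every kernel and distribution as in Section \ref{sec:def},
\begin{equation}\label{eq:exp}
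s(\bK)=\sup\Big\{s\ge0:\ \sup_{M\ge1}\gamma_{M^{-s}}(M)<\infty\Big\}.
\end{equation}
For $0\le s<s(\bK)$ there are $B,\theta>0$ such that $\bP\{\beta_{m^{-s}}(\bx)>B\}\le\exp(-m^\theta)$ for all large $m$. For fixed $E$, the exponent does not decrease when $\rho$ is replaced by a distribution $\rho'\ge c\rho$.
\end{corollary}
\begin{proof}
Suppose that $\bP\{\beta_{m^{-s}}(\bx)<B\}\to1$. For large $M$, Lemma \ref{lem:nec} with $m:=\lfloor M/(2dB^2)\rfloor$ and (\ref{eq:mono}) show that $\gamma_{M^{-s}}(M)\le C$. Bounded values of $M$ are covered by (\ref{eq:mono}).

Conversely, suppose that $\sup_M\gamma_{M^{-s'}}(M)<\Lambda$ with $\Lambda\ge1$, and let $0\le s<s'$. Choose $k$ and $\theta>0$ with $(1+1/k)s/s'+\theta<1$. For large $m$, Theorem \ref{thm:main} applies with $M=m^{s/s'}$, $\lambda=m^{-s}$ and $\delta=\exp(-m^\theta)$. This proves the first two assertions.

For the third, replace $w$ by $w\,d\rho/d\rho'$. This preserves $\|w\|_1$ and $\Phi w$, and multiplies $\|w\|_2^2$ by at most $1/c$.
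\end{proof}

\subsection{Random and Optimal Centers}

Since Lemma \ref{lem:nec} allows dependent points, no randomized design with marginals $\rho$ has a larger exponent than independent sampling. Under symmetry this extends to deterministic designs.

\begin{corollary}\label{cor:hom}
Let a compact metrizable group $G$ act continuously and transitively on a compact metric space $X$, with invariant probability measure $\rho$. Let $\bK$ be continuous with $\bK(gt,gx)=\bK(t,x)$ for $g\in G$, and let $E=L^p(\rho;\bR^d)$ or $C(X;\bR^d)$. If $\beta_\lambda(\bt)<\Lambda$ for some $\bt\in X^N$ and $\Lambda\ge1$, then Theorem \ref{thm:main} applies with $M=2d\Lambda^2N$.
\end{corollary}
\begin{proof}
Let $g$ have the Haar distribution. Each $gt_j$ has law $\rho$, and $\beta_\lambda(g\bt)=\beta_\lambda(\bt)$. Apply Lemma \ref{lem:nec} with $\beta_\lambda(\bt)<B<\Lambda$.
\end{proof}

We record the dual form. Let $V\subset C(X)$ be a $G$-invariant subspace for which some $N$ points satisfy $\|u\|_\infty\le\Lambda_0\max_j|u(t_j)|$ on $V$, and let $\Lambda>\Lambda_0\ge1$. Then $C(k,\Lambda)N^{1+1/k}\log^2(2N)$ random points satisfy the same inequality with the constant $B:=3(2\Lambda)^{k+2}$, with probability at least $1-1/(2N)$. To see this, take for $K$ the reproducing kernel of $V$ in $E=L^2(\rho)$, so that $\kappa=\sqrt{\dim V}\le\sqrt N$. The Hahn--Banach theorem gives $\beta_\lambda(\bt)\le\Lambda_0$ for all $\lambda$. Moreover, $\|u\|_\infty\le\beta_\lambda(\bx)\max\{\max_j|u(x_j)|,\lambda\|u\|_\infty\}$ on $V$, and we take $\lambda=1/(2B)$. This applies, for instance, to trigonometric polynomials with an arbitrary finite spectrum.

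The next example shows that the form of Theorem \ref{thm:main} cannot be improved.

\begin{proposition}\label{prop:sharp}
Fix integers $n\ge3$ and $D\ge1$. Let $X=(\bZ/q\bZ)^n$ with the uniform distribution, $E=C(X)$ and $\lambda=q^{-2}$. Let $K(t,x)$ be the number of coordinates in which $t$ and $x$ agree. Then $\gamma_\lambda(nq)<2n$. However, if $m\le q^{1+1/(2D+3)}$, then $\beta_\lambda(\bx)\ge(n-1)^{D+1}$ with probability tending to one as $q\to\infty$.
\end{proposition}
\begin{proof}
The weight $w_t:=qK(t,\cdot)-(n-1)$ satisfies $\Phi w_t=K(t,\cdot)$, $\|w_t\|_1\le2n-1$ and $\|w_t\|_2^2=1+n(q-1)$. This proves the first claim.

Put $x_0:=0$ and write $x^i$ for the $i$-th coordinate of $x$. Form the bipartite graph that joins each index $j\in\{0,\dots,m\}$ to the $n$ pairs $(i,x_j^i)$. Suppose that the ball of radius $2D+3$ around the index $0$ is not a tree. Then some node of the ball has two shortest paths to $0$. Their union is connected, contains a cycle, and has $e\le2D+2$ nonzero indices. It therefore imposes at least $e+1$ independent equalities between coordinates. The probability of this is at most $C\sum_{e\le2D+2}m^eq^{-e-1}$, which tends to zero.

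Assume now that the ball is a tree. Let $u(i,v):=(-1)^l(n-1)^{D-l}$ if the pair $(i,v)$ has distance $2l+1$ from $0$ with $l\le D$, and let $u(i,v):=0$ otherwise. Put $U(x):=\sum_iu(i,x^i)$. Then $U(0)=n(n-1)^D$. For $j\ge1$ we have $|U(x_j)|=1$ if $j$ has distance $2D+2$ from $0$, and $U(x_j)=0$ otherwise.

Let $\bar U:=\int U\,d\rho$. The functional $\ell(f):=q\int(U-\bar U+\bar U/n)f\,d\rho$ satisfies $\ell(K(t,\cdot))=U(t)$ for all $t$. Its norm is at most $3q\|U\|_\infty\le1/\lambda$ for large $q$. Hence $U(0)\le\|\vc\|_1+\lambda^{-1}\|K(0,\cdot)-K^\bx\vc\|_E$ for every $\vc$, and $\beta_\lambda(\bx)\ge U(0)$.
\end{proof}

Taking $k=2D+4$ and $n$ large, we see that the exponent $k+2$ in Theorem \ref{thm:main} cannot be lowered below $k/2-1$. Letting $D$ grow, we see that $M^{1+o(1)}$ random points do not give a bounded factor in general.

\section{Examples of Multi-task Kernels}\label{sec:ex}

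We shall compute representer exponents by means of (\ref{eq:exp}), beginning with tensor products. For $i\in\bN_n$, let $X_i$ and $Y_i$ be compact metric spaces, $\rho_i$ a Borel probability measure on $X_i$, and $\bK_i:X_i\times Y_i\to\bR^{d_i\times d_i}$ a continuous kernel. Let the spaces $E_i$ be either all of the form $C(Y_i;\bR^{d_i})$, or all of the form $L^p(\nu_i;\bR^{d_i})$ with finite Borel measures $\nu_i$ and a common $p<\infty$. We equip the Kronecker product
$$
\bK(t,x):=\bK_1(t_1,x_1)\otimes\cdots\otimes\bK_n(t_n,x_n)
$$
with the product measures and the corresponding space $E$. Then $\Phi(z)=\bigotimes_i\Phi_i(z_i)$ and $\|\bigotimes_if_i\|_E=\prod_i\|f_i\|_{E_i}$.

\begin{theorem}\label{thm:tensor}
If no $\Phi_i$ vanishes identically in $E_i$, then $s(\bK)=\min_is(\bK_i)$.
\end{theorem}
\begin{proof}
Let $0<s<\min_is(\bK_i)$. Fix $q\in\bN$ and $z=(z_1,\dots,z_n)$, and let $H\ge2^{1/s}$. By (\ref{eq:exp}) there are a constant $\Lambda$, independent of $z$ and $H$, and weights $w_{i,l}$, $l\ge0$, such that $w_{i,0}=0$ and
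$$
\|w_{i,l}\|_1\le\Lambda,\qquad\|w_{i,l}\|_2^2\le H^l,\qquad\|\Phi_i(z_i)-\Phi_iw_{i,l}\|_{E_i}\le\Lambda H^{-sl}.
$$
The differences $\Delta_{i,l}:=w_{i,l+1}-w_{i,l}$ satisfy $\|\Phi_i\Delta_{i,l}\|_{E_i}\le2\Lambda H^{-sl}$ and $\sum_{l\ge0}\Phi_i\Delta_{i,l}=\Phi_i(z_i)$. With $|l|:=l_1+\dots+l_n$, define
$$
w:=\sum_{|l|<q}\Delta_{1,l_1}\otimes\cdots\otimes\Delta_{n,l_n}.
$$
The sum has at most $q^n$ terms. Hence $\|w\|_1\le(2\Lambda q)^n$ and $\|w\|_2^2\le(2q)^{2n}H^{q+n}$. Moreover,
$$
\|\Phi(z)-\Phi w\|_E\le(2\Lambda)^n\sum_{|l|\ge q}H^{-s|l|}\le(2\Lambda)^n2^{q+n}H^{-sq}.
$$
Given a large $M$, choose $H$ with $(2q)^{2n}H^{q+n}=M$. We find that $\gamma_\lambda(M)$ is bounded for $\lambda=M^{-sq/(q+n)}$. By (\ref{eq:exp}), $s(\bK)\ge sq/(q+n)$. Letting $q\to\infty$ gives $s(\bK)\ge\min_is(\bK_i)$.

For the reverse inequality choose, for each $i\ge2$, a point $z_i$ and a functional $\ell_i\in E_i^*$ with $\ell_i(\Phi_i(z_i))=1$. Applying these functionals in the last $n-1$ variables defines a bounded operator from $E$ to $E_1$. It maps each $\Phi(y)$ to a uniformly bounded multiple of $\Phi_1(y_1)$, and it maps $\Phi(y_1,z_2,\dots,z_n)$ to $\Phi_1(y_1)$. The regularized Lebesgue constant of $\bK_1$ at the first coordinates of $\bx$ is therefore at most $C\beta_\lambda(\bx)$. Thus $s(\bK_1)\ge s(\bK)$, and the same holds for the other factors.
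\end{proof}

We apply this to the three admissible kernels of \cite{LSZ,SZH}.

\begin{theorem}\label{thm:adm}
Let each of $K_1,\dots,K_n$ be one of the kernels $e^{-|t-x|/r}$, $\min\{t,x\}-tx$ and $\min\{t,x\}$ on $[0,1]$. Let $\bA\ne0$ be a $d\times d$ matrix and $\bK(t,x):=\prod_iK_i(t_i,x_i)\,\bA$. For the uniform distribution on $[0,1]^n$,
$$
s_p(\bK)=1+1/p,\qquad1\le p\le\infty.
$$
If $\rho$ is any distribution on $[0,1]^n$ with a density bounded below and $0\le s<1$, then there are $\beta,\theta>0$ with the following property. For large $m$, with probability at least $1-\exp(-m^\theta)$, inequality (\ref{eq:relaxed}) holds for all $\lambda\ge m^{-s}$ and all losses that are $1$-Lipschitz in the uniform norm.
\end{theorem}
\begin{proof}
The matrix $\bA$ is a kernel on a one-point space and has infinite exponent. By Theorem \ref{thm:tensor}, it suffices to find the exponent of one univariate kernel $K$. Each of the three is symmetric and Lipschitz. For $0<t<1$, the function $u=K(t,\cdot)$ solves $u''-\alpha u=-\alpha'\delta_t$ on $(0,1)$, with constants $\alpha\ge0$ and $\alpha'>0$.

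Let $I\subseteq[0,1]$ be a closed interval of length $h$ containing $t$. Let $w_t$ vanish outside $I$, be affine on $I$, and satisfy $\int_Iw_tv=v(t)$ for all affine $v$. Then $|w_t|\le4/h$, so $\|w_t\|_1\le4$ and $\|w_t\|_2^2\le16/h$. The error $|K(t,x)-(\Phi w_t)(x)|$ is $O(h^2)$ for $x\notin I$ by Taylor's formula, and is $O(h)$ for $x\in I$. Its $L^p$ norm is $O(h^{1+1/p})$. By (\ref{eq:exp}), $s_p(K)\ge1+1/p$.

On the other hand, any $m$ centers miss an open interval $I$ of length $1/(m+1)$. Let $t$ be its midpoint. Take $\psi\in C_c^\infty(I)$ with $\psi(t)=1$, $|\psi|\le1$ and $|\psi''|\le Cm^2$. For every $\vc$,
$$
\int_I\big(K(t,\cdot)-K^\bx\vc\big)(\psi''-\alpha\psi)\,dx=-\alpha'.
$$
H\"older's inequality gives $\|K(t,\cdot)-K^\bx\vc\|_{L^p}\ge cm^{-1-1/p}$. Hence $s_p(K)\le1+1/p$. The last assertion follows from the case $p=\infty$, Corollary \ref{cor:exp} and Proposition \ref{prop:equiv}.
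\end{proof}

We turn to translation invariant kernels, which need not be products. Some notation is needed first. We call a continuous kernel on a compact metric space {\it positive definite} if it has an RKHS $\cH$, with $\langle f,\bK(t,\cdot)\vc\rangle_\cH=\vc^\top f(t)$. Let $\|\cdot\|_\rho$ be the norm of $L^2(\rho;\bR^d)$. On this space the operator $\cT g:=\int\bK(t,\cdot)g(t)\,d\rho(t)$ is positive, and we denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$. We also use the Kolmogorov widths
$$
W_N:=\inf_{\dim V\le N}\ \sup_{z\in Z}\ \dist_{L^2(\rho)}(\Phi(z),V).
$$

\begin{definition}[Monotone Spectrum]\label{def:mono}
Let $a>1$ and $b\ge0$. A kernel on $[0,1]^n$ has a monotone spectrum of type $(a,b)$ if, for some $T\ge1$,
$$
\bK(t,x)=\sum_{\xi\in\bZ^n}\bA_\xi\,e^{2\pi\mathrm i\xi\cdot(x-t)/T},\qquad t,x\in[0,1]^n,
$$
with real symmetric positive semidefinite matrices $\bA_\xi=\bA_{-\xi}$, and there are numbers $\omega_\xi\ge0$ such that
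\begin{description}
\item[(S1)] $c\,\omega_\xi\le(\bA_\xi)_{11}\le\|\bA_\xi\|_2\le C\omega_\xi$ for all $\xi$;
\item[(S2)] $\omega_\xi\ge\omega_{\xi'}$ whenever $|\xi_i|\le|\xi_i'|$ for all $i$;
\item[(S3)] the decreasing rearrangement of $\omega$ satisfies $\omega_j^*\asymp j^{-a}(\log2j)^b$.
\end{description}
\end{definition}

Let $\bA$ be symmetric and positive definite. The Fourier coefficients of $e^{-|x|/r}$ on $[-1,1]$ are $r(1-(-1)^\xi e^{-1/r})/(1+\pi^2r^2\xi^2)$. Hence $e^{-\|x-t\|_1/r}\bA$ satisfies the definition with $T=2$ and $\omega_\xi=\prod_i(1+|\xi_i|)^{-2}$, and its type is $(2,2n-2)$. A compactly supported function whose Fourier transform is comparable to $(1+\|\xi\|_2^2)^{-\tau}$, $\tau>n/2$, gives type $(2\tau/n,0)$ by periodization. This includes Wendland's kernels. Mat\'ern kernels reduce to this case by a wide smooth cutoff, because the discarded part is small in the Schwartz space (cf.\ \cite{BCM}). Tensor products of these kernels also belong to the class.

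\begin{theorem}\label{thm:mono}
Let $\bK$ have a monotone spectrum of type $(a,b)$, and let $\rho$ have a density bounded above and below on $[0,1]^n$. Then
\begin{equation}\label{eq:reg}
W_N\le CN^{1/2-a}(\log2N)^b,\qquad\mu_N\ge cN^{-a}(\log2N)^b,\qquad N\in\bN,
\end{equation}
and $s_2(\bK)=a-1/2$.
\end{theorem}
\begin{proof}
Keep the $N$ frequencies with the largest $\omega_\xi$, together with their negatives. This gives a real space of dimension at most $2dN$. By Parseval's identity, it approximates every $\Phi(z)$ within $C(\sum_{j>N}\omega_j^{*2})^{1/2}$. The bound on $W_N$ follows.

Let $q:=\lceil T\rceil$. Among the $q^nN$ frequencies with the largest $\omega_\xi$, some $N$ are congruent modulo $q$. Their exponentials $e_\xi(x):=e^{2\pi\mathrm i\xi\cdot x/T}$ are orthogonal on $[0,T/q]^n$. Their Gram matrix in $L^2(\rho)$ is thus at least $cI$. By (S1), the compression of $\cT$ to the first task, after complexification, dominates $c\,\omega^*_{q^nN}\sum\langle\cdot,e_\xi\rangle_\rho e_\xi$, where the sum runs over these $N$ frequencies. The nonzero eigenvalues of the sum are those of the Gram matrix. Hence $\mu_N\ge c\,\omega^*_{q^nN}$, which completes (\ref{eq:reg}).

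If $P$ is an orthogonal projection of rank at most $N$ in $L^2(\rho;\bR^d)$, then
$$
d\int_Z\|(I-P)\Phi(z)\|_\rho^2\,d\pi(z)=\|(I-P)\cT\|_{\rm HS}^2\ge\sum_{j>N}\mu_j^2\ge cN^{1-2a}.
$$
Since $\lambda\beta_\lambda(\bx)\ge W_{md}$, this gives $s_2(\bK)\le a-1/2$.

For the lower bound let $1<a'<a$, and consider
$$
G(t,x):=\sum_{\xi\in\bZ}(1+|\xi|)^{-a'}e^{2\pi\mathrm i\xi(x-t)/T},\qquad t\in[0,1],\ x\in[0,T],
$$
with uniform centers and $E=L^2([0,T])$. Take a bounded $\psi$ supported in $[0,1/2]$, with integral one and vanishing moments of orders $1,\dots,\lceil a'\rceil$. For $0<h\le1$ let $w_t(u):=h^{-1}\psi(\pm(u-t)/h)$, with the sign chosen so that the support lies in $[0,1]$. Then $\|w_t\|_1\le C$ and $\|w_t\|_2^2\le C/h$. Taylor's formula and Parseval's identity give
$$
\Big\|G(t,\cdot)-\int_0^1G(u,\cdot)w_t(u)\,du\Big\|_E^2\le C\sum_{\xi\in\bZ}\frac{\min\{1,|h\xi|^{2a'}\}}{(1+|\xi|)^{2a'}}\le Ch^{2a'-1}.
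$$
By Corollary \ref{cor:exp} and Theorem \ref{thm:tensor}, the $n$-fold product $G^{\otimes n}$ has exponent at least $a'-1/2$ in $L^2([0,T]^n)$. This holds for uniform centers, and hence for centers with law $\rho$.

By (S2), at least $\prod_i(1+|\xi_i|)$ frequencies $\xi'$ satisfy $\omega_{\xi'}\ge\omega_\xi$. Thus $\|\bA_\xi\|_2\le C\prod_i(1+|\xi_i|)^{-a'}$ by (S1) and (S3). For each task $l$ there is therefore a bounded Fourier multiplier $P_l:L^2([0,T]^n)\to L^2(\rho;\bR^d)$ with $P_lG^{\otimes n}(t,\cdot)=\bK(t,\cdot)\ve_l$ for all $t$. Applying $P_l$ to approximations of $G^{\otimes n}(t,\cdot)$ gives $s_2(\bK)\ge a'-1/2$. Now let $a'\to a$.
\end{proof}

For these kernels, random centers with bounded coefficients thus reach the approximation exponent of the best subspaces of the same dimension. We end the section with a negative example, which shows that the decay of the spectrum alone is not enough.

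\begin{proposition}
For $a>1$, the kernel $K(t,x):=\sum_{j\ge1}j^{-a}\cos(2\pi2^j(x-t))$ on $[0,1]$, with the uniform distribution, satisfies (\ref{eq:reg}) with $b=0$, but $s_2(K)=0$.
\end{proposition}
\begin{proof}
The bounds (\ref{eq:reg}) are read off from the series. Suppose that $0<s<s_2(K)$. By (\ref{eq:exp}), for every $M\ge1$ there is a weight $w$ with $\|w\|_1\le C$, $\|w\|_2^2\le M$ and $\|K(0,\cdot)-\Phi w\|_\rho\le CM^{-s}$. Let $M$ be large and $N:=\lfloor M^{s/(2a)}\rfloor$. Comparing Fourier coefficients gives $\int w(t)\cos(2\pi2^jt)\,dt\ge1/2$ for $j\le N$. For fixed $q>2$, the $L^q$ norm of the lacunary sum $\sum_{j\le N}\cos(2\pi2^jt)$ is at most $C_q\sqrt N$ \cite[Chapter V]{Zygmund}. By H\"older's inequality,
$$
N/2\le C_q\sqrt N\,\|w\|_1^{1-2/q}\|w\|_2^{2/q}\le C\sqrt N\,M^{1/q}.
$$
This is false for large $M$ when $q>4a/s$.
\end{proof}

\section{Learning Rates}\label{sec:rates}

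We finally analyze the model that was tested numerically in \cite{LSZ}. Suppose that
$$
\vy_j=f^*(x_j)+\varepsilon_j,\qquad j\in\bN_m,
$$
where the $x_j$ have law $\rho$, the $\varepsilon_j$ have law $N(0,\sigma^2I_d)$ with $\sigma>0$, and all are independent. Write $\langle u,v\rangle_m:=m^{-1}\sum_ju_j^\top v_j$ on $\bR^{md}$, with norm $\|\cdot\|_m$. Functions enter these expressions through their values at $\bx$. The estimator is $\hat f:=\bK^\bx\hat\vc$, where $\hat\vc$ is a measurable choice of minimizer of
\begin{equation}\label{eq:lasso}
\|\bK^\bx\vc-\vy\|_m^2+\lambda\|\vc\|_1,\qquad\vc\in\bR^{md}.
\end{equation}
For a fixed $R>0$, the risk of an estimator $\tilde f$ is
$$
{\cal R}(\tilde f):=\sup\big\{\bE\|\tilde f-f^*\|_\rho^2:\ \|f^*\|_{\cB_\bK}\le R\big\}.
$$
An estimator is {\it linear} if it is linear in $\vy$ for each $\bx$. This includes regularized least squares in any vector-valued RKHS, with a kernel and a parameter that may depend on $\bx$.

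We need a standard comparison of the empirical and population norms.

\begin{lemma}\label{lem:norms}
Let $\bK$ be continuous and positive definite on a compact metric space. There is a constant $C_0$ with the following property. Put $\eta:=C_0m^{-1}\log m$ and $\|f\|_*^2:=\|f\|_\rho^2+\eta\|f\|_\cH^2$. For large $m$, with probability at least $1-m^{-8}$,
\begin{equation}\label{eq:norms}
\big|\,\|f\|_m^2-\|f\|_\rho^2\,\big|\le\tfrac12\|f\|_*^2\qquad\mbox{for all }f\in\cH.
\end{equation}
\end{lemma}
\begin{proof}
We use the following Bernstein inequality \cite{HKZ}. Let $S_1,\dots,S_m$ be independent copies of a centered symmetric random matrix $S$ with $\|S\|\le U$, $\|\bE S^2\|\le U$ and $\tr\bE S^2\le U^2$. Then, for $t>0$,
$$
\bP\Big\{\Big\|\frac1m\sum_jS_j\Big\|>\sqrt{\frac{2Ut}m}+\frac{Ut}{3m}\Big\}\le\frac{2Ut}{e^t-t-1}.
$$
The bound is free of the dimension, so it extends by finite-rank compression to a separable Hilbert space. Let $G_j$ be the positive operator on $(\cH,\|\cdot\|_*)$ with quadratic form $\|f(x_j)\|_2^2$. Then $\bE G_j\le I$ and $\tr G_j\le\eta^{-1}\max_x\tr\bK(x,x)$. For a suitable $C_0$, the latter is at most $U:=m/(200\log m)$. The operators $S_j:=G_j-\bE G_j$ satisfy the hypotheses, because $\bE S_j^2\le U\bE G_j$. Take $t:=10\log m$.
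\end{proof}

\begin{theorem}\label{thm:rates}
Let $\bK$ be continuous and positive definite on a compact metric space. Assume that (\ref{eq:reg}) holds with $a>1$ and $b\ge0$, and that $s_2(\bK)>a/(2a+1)$. Put
$$
\tau_m:=m^{-\frac{2a}{2a+1}}(\log m)^{\frac{2b+1}{2a+1}},
$$
and take $\lambda=\lambda_0\tau_m$ in (\ref{eq:lasso}), with any fixed $\lambda_0>0$. Then the following hold for large $m$.
\begin{description}
\item[(i)] ${\cal R}(\hat f)\le C\tau_m$. If the kernel matrix at $\bx$ is almost surely nonsingular, then for $\|f^*\|_{\cB_\bK}\le R$ the expected number of nonzero entries of $\hat\vc$ is at most $Cm\tau_m$.
\item[(ii)] Every estimator satisfies ${\cal R}(\tilde f)\ge c\,\tau_m(\log m)^{-1/(2a+1)}$.
\item[(iii)] Every linear estimator satisfies ${\cal R}(\tilde f)\ge c\,m^{-(2a-1)/(2a)}(\log m)^{b/a}$.
\end{description}
\end{theorem}
\begin{proof}
(i) Note that $\|f\|_\cH\le C\|f\|_{\cB_\bK}$, since $\|\Phi(t,i)\|_\cH^2=\bK(t,t)_{ii}$. Fix $s$ with $a/(2a+1)<s<s_2(\bK)$, and take $B$ from Corollary \ref{cor:exp}. Let $\Omega$ be the event that (\ref{eq:norms}) holds and $\beta_{m^{-s}}(\bx)\le B$. It has probability at least $1-2m^{-8}$. On $\Omega$ there is $g=\bK^\bx\vc^\circ$, depending only on $\bx$ and $f^*$, with $\|\vc^\circ\|_1\le BR$ and $\|g-f^*\|_\rho\le BRm^{-s}$. By (\ref{eq:norms}),
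\begin{equation}\label{eq:approx}
\|g-f^*\|_m^2\le C(m^{-2s}+\eta)\le\tau_m.
\end{equation}
Outside $\Omega$ put $g:=0$.

Let $N:=\lceil C_1m\tau_m\rceil$, with $C_1$ to be chosen. Take a subspace $V\subset L^2(\rho;\bR^d)$ of dimension at most $N$ that approximates all $\Phi(z)$ within $2W_N$. The map $f\mapsto(f,\sqrt\eta f)$ embeds $(\cH,\|\cdot\|_*)$ isometrically into $L^2(\rho;\bR^d)\oplus\cH$. Projecting $V\oplus\{0\}$ orthogonally onto the image gives a subspace $V'\subset\cH$ of dimension at most $N$, with $\dist_*(\Phi(z),V')^2\le4W_N^2+C\eta$. Let $\Pi$ be the orthogonal projection of $\bR^{md}$ onto the values of $V'$ at $\bx$. On $\Omega$ we then have
$$
\|(I-\Pi)\Phi(z)\|_m\le C(W_N+\sqrt\eta)\qquad\mbox{for all }z\in Z.
$$

Condition on $\bx\in\Omega$. We apply the $\chi^2$ tail bound, and a union bound over $md$ Gaussian variables. With probability at least $1-m^{-8}$,
$$
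\|\Pi\varepsilon\|_m^2\le\frac{2\sigma^2N}m,\qquad
\max_{j,i}\big|\langle\varepsilon,(I-\Pi)\Phi(x_j,i)\rangle_m\big|\le C(W_N+\sqrt\eta)\sqrt{\frac{\log m}m}.
$$
By (\ref{eq:reg}), the last bound is at most $CC_1^{1/2-a}\tau_m+o(\tau_m)$, with $C$ independent of $C_1$. We fix $C_1$ so that it is at most $\lambda/4$ for large $m$. Then
\begin{equation}\label{eq:noise}
2\langle\varepsilon,\hat f-g\rangle_m\le2\|\Pi\varepsilon\|_m\|\hat f-g\|_m+\frac\lambda2\big(\|\hat\vc\|_1+\|\vc^\circ\|_1\big).
\end{equation}
The minimality of $\hat\vc$ gives
$$
\|\hat f-f^*\|_m^2+\lambda\|\hat\vc\|_1\le\|g-f^*\|_m^2+\lambda\|\vc^\circ\|_1+2\langle\varepsilon,\hat f-g\rangle_m.
$$
Insert (\ref{eq:noise}) and $\|\hat f-g\|_m\le\|\hat f-f^*\|_m+\|g-f^*\|_m$. Together with (\ref{eq:approx}), this yields
$$
\frac12\|\hat f-f^*\|_m^2+\frac\lambda2\|\hat\vc\|_1\le2\|g-f^*\|_m^2+\frac{3\lambda}2\|\vc^\circ\|_1+3\|\Pi\varepsilon\|_m^2\le C\tau_m.
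$$
In particular $\|\hat\vc\|_1\le C$, so $\|\hat f-f^*\|_\cH\le C$. Now (\ref{eq:norms}) gives $\|\hat f-f^*\|_\rho^2\le C\tau_m$, and (\ref{eq:noise}) gives $\langle\varepsilon,\hat f-g\rangle_m\le C\tau_m$.

The exceptional event has probability at most $3m^{-8}$. There we use $\|\hat\vc\|_1\le\|\vy\|_m^2/\lambda\le m\|\vy\|_m^2$. By the Cauchy--Schwarz inequality, this event contributes $O(m^{-2})$ to the means of both quantities. The risk bound follows. For a design matrix of full column rank and Gaussian noise, the expected number of nonzero lasso coefficients equals $\sigma^{-2}$ times the sum of the covariances between fitted and observed values \cite{ZHT}. Conditioning on $\bx$, we find that this number is $\sigma^{-2}m\,\bE\langle\varepsilon,\hat f-g\rangle_m\le Cm\tau_m$.

(ii) Let $\psi_j$ be continuous orthonormal eigenfunctions of $\cT$ for the eigenvalues $\mu_j$. For $\theta\in\{-1,1\}^N$ set $f_\theta:=\sigma m^{-1/2}\sum_{j\le N}\theta_j\psi_j$. Then $f_\theta=\cT g_\theta$ with
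$$
\int_X\|g_\theta(t)\|_1\,d\rho(t)\le\sigma\mu_N^{-1}\sqrt{dN/m}.
$$
By (\ref{eq:reg}), this is at most $R$ for $N:=\lfloor c(m\log^{2b}m)^{1/(2a+1)}\rfloor$. Riemann sums then give functions $f'_\theta$ with $\|f'_\theta\|_{\cB_\bK}\le R$ and $\|f'_\theta-f_\theta\|_\infty\le1/m$. If two sign vectors differ in one entry, the laws of the data under the corresponding targets $f_\theta'$ have Kullback--Leibler divergence $2+o(1)\le3$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, every estimator of $\theta$ makes at least $e^{-3}N/4$ errors in expectation for some $\theta$. Apply this to the signs of $\langle\tilde f,\psi_j\rangle_\rho$. Each error contributes at least $\sigma^2/m$ to $\|\tilde f-f_\theta\|_\rho^2$. Hence ${\cal R}(\tilde f)\ge cN/m$.

(iii) Draw $z=(t,i)$ from $\pi$ and let $f^*:=R\Phi(z)$. Its coefficients are $\theta_j:=\langle f^*,\psi_j\rangle_\rho=R\mu_j\ve_i^\top\psi_j(t)$. With $v_j:=R^2\mu_j^2/d$ we have
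$$
\bE\theta_j^2=v_j,\qquad\bE\big(\theta_jf^*(x)\big)=v_j\psi_j(x)\quad\mbox{for all }x\in X.
$$
For a linear estimator, $\langle\tilde f,\psi_j\rangle_\rho=\langle u,\vy\rangle_m$ with a vector $u$ that depends only on $j$ and $\bx$. Applying the Cauchy--Schwarz inequality to $\theta_j$ and $\langle u,f^*\rangle_m-\theta_j$, we get
$$
\bE\big((\langle u,\vy\rangle_m-\theta_j)^2\,\big|\,\bx\big)\ge v_j\big(\langle u,\psi_j\rangle_m-1\big)^2+\frac{\sigma^2}m\|u\|_m^2.
$$
With probability at least $1/2$ we have $\|\psi_j\|_m^2\le2$. In that case either $\langle u,\psi_j\rangle_m\le1/2$ or $\|u\|_m^2\ge1/8$. By Bessel's inequality,
$$
{\cal R}(\tilde f)\ge\frac1{16}\sum_j\min\{v_j,\sigma^2/m\}.
$$
By (\ref{eq:reg}), at least $cm^{1/(2a)}(\log m)^{b/a}$ indices satisfy $v_j\ge\sigma^2/m$. This proves (iii).
\end{proof}

\begin{corollary}
The conclusions of Theorem \ref{thm:rates} hold for every kernel on $[0,1]^n$ with a monotone spectrum of type $(a,b)$, and every $\rho$ with a density bounded above and below. In particular, let $\bK(t,x)=e^{-\|x-t\|_1/r}\bA$ with $\bA$ symmetric and positive definite. Then, for fixed $n$ and $d$ and large $m$,
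$$
c\,m^{-4/5}(\log m)^{(4n-4)/5}\le\inf_{\tilde f}{\cal R}(\tilde f)\le{\cal R}(\hat f)\le C\,m^{-4/5}(\log m)^{(4n-3)/5},
$$
whereas every linear estimator has risk at least $c\,m^{-3/4}(\log m)^{n-1}$. The expected number of nonzero coefficients of $\hat f$ is $O(m^{1/5}(\log m)^{(4n-3)/5})$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:mono} gives (\ref{eq:reg}) and $s_2(\bK)=a-1/2>1/2>a/(2a+1)$. The exponential kernel has type $(2,2n-2)$, and its kernel matrix is nonsingular at distinct points.
\end{proof}

The experiments in \cite{LSZ} indicated two advantages of the $\ell^1$ model over its RKHS counterpart, namely a smaller error and far fewer coefficients. For random sampling and in the worst case over a ball of $\cB_\bK$, the corollary establishes both in every input dimension.

\end{document}
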